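# THE WORST-CASE SIZE EXPONENT OF LINEAR PROGRAMMING APPROXIMATIONS IN SEMI-INFINITE OPTIMIZATION, FOR ALL INDEX DIMENSIONS AND ALL ORDERS OF DIFFERENTIABILITY

Claude

*Autonomous unpublished manuscript*

We study generalized semi-infinite constraints $g(x,y)\ge0$ $(y\in Y(x))$. The index sets are finite unions of images of a $d$-dimensional cube, along which $g$ is uniformly of class $C^r$. For fixed $d\ge1$ and real $r>0$ put

$$E(d,r):=\max\Big\{\frac dr,\ \frac{d-1}4,\ \frac{d-3}2\Big\}.$$

For each $\eta>0$, the constraint can be replaced, up to a violation $\varepsilon$, by $O(\varepsilon^{-E-\eta})$ linear inequalities in auxiliary variables and in $O(\varepsilon^{-d/r})$ sampled values of $g$. For linear problems this gives a linear program. Conversely, for each $\eta>0$ there is a linear problem with $C^r$ data whose feasible set cannot be approximated in this way with fewer than order $\varepsilon^{-E+\eta}$ inequalities, even by a union of linear programs. Thus differentiability improves the worst-case exponent exactly up to order $8$ for $d=2$, up to order $6$ for $d=3$, and up to an order which tends to $2$ as $d$ grows.

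## 1. Introduction

Many models require an inequality to hold along a whole continuum. Examples are (see [9, 12]):

— *uniform error bounds in Chebyshev approximation*;

— *temperature bounds throughout a heated body*;

— *performance guarantees over the configurations of a robot*.

They lead to generalized semi-infinite ($\mathcal{GSI}$) problems

$$\mathcal P:\quad\text{Minimize } f_0(x)\ \text{ on }\ M:=\{x\in X\mid g(x,y)\ge0\ \ (y\in Y(x))\},$$

where $X\subset\mathbb R^n$ is compact. We write $M_\varepsilon$ for the set obtained when $g\ge0$ is relaxed to $g\ge-\varepsilon$.

Pickl and Weber [12] approximate such problems by "mosaics" of finite linear programs, without the Reduction Ansatz. They work with $C^1$ data and remark that higher differentiability could be exploited. This raises two questions: *how large must the linear programs be, and how much differentiability can they use?* We answer both at the level of worst-case exponents.

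For real $r>0$ let $\ell:=\lceil r\rceil-1$. The space $C^r$ consists of the functions whose derivatives of order $\ell$ are Hölder continuous with exponent $r-\ell\in(0,1]$. The corresponding seminorm is $[f]_r$.

**ASSUMPTION $A_{d,r}$ (Parametrization).** There are finitely many sets $X_j\subseteq X$ and maps $y_j$ on $X_j\times[0,1]^d$ such that
$$Y(x)=\bigcup_{j:\,x\in X_j}y_j(x,[0,1]^d),$$
and the functions $g(x,y_j(x,\cdot))$ are bounded in $C^r$, uniformly in $x\in X_j$.

Suppose that $r\ge1$, that all data are continuously differentiable and of class $C^r$, and that the sets $Y(x)$ are uniformly bounded and defined by finitely many constraints satisfying LICQ. Then the local linearizations of [12, 16] give Assumption $A_{d,r}$ with $d=\dim Y(x)$.

We call $\mathcal P$ **linear** if $X$ is a polytope, all $X_j$ equal $X$, and $f_0(x)$ and $g(x,y_j(x,z))$ are affine in $x$.

**DEFINITION 1.1.** *A polyhedron has* **size** *at most $N$ if it is a linear image of a polyhedron defined by $N$ inequalities and any number of equations. A* **mosaic** *is a finite union of polyhedra of sizes $N_\alpha$. Its* **total size** *is $\sum_\alpha(N_\alpha+1)$.*

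Plain discretization uses about $\varepsilon^{-d/\min(r,2)}$ inequalities and gains nothing from derivatives beyond the second (cf. [15]). Auxiliary variables can do much better. Ben-Tal and Nemirovski [2] approximate the disc with size $O(\log(1/\varepsilon))$, and certain cyclic polytopes have polylogarithmic size [3]. These cases correspond to $d=1$. Square-root savings are known for random polytopes [10]. The lower bounds in [4, 6] concern a growing dimension, whereas we fix the problem and let $\varepsilon$ tend to $0$.

Our main result, Theorem 3.1, shows that the worst-case exponent over all linear problems under Assumption $A_{d,r}$ is $E=E(d,r)$. The upper bound is attained by one polyhedron that does not depend on the problem. It therefore applies also to the sampled values of nonlinear constraints on moving index sets.

Several ideas come from earlier work. The link between size and nonnegative factorizations is due to Yannakakis [17]. Sharing terms between separated patches, and absorbing the surplus elsewhere, goes back to Shitov [14] and to Kwan, Sauermann and Zhao [10]. Subsection 2.4 uses the local splitting of Fefferman and Phong [7]. Our colouring uses Behrend's device of sums of squares of digits [1]. It is related to the point–line configurations of Logunov and Zakharov [11], who iterate by anisotropic rescaling, and of Pohoata [13]. Smoothing by Radon-type transforms is used for incidences in [5], and against nonnegative factorizations in [8].

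## 2. The finite reduction and its background

The optimization problem does not occur in this section, so the letters $x$, $n$, $g$, $M$ are free. We put $p:=d-1$, and $|\cdot|$ denotes the maximum norm. The notation $a\lesssim b$ means $a\le Cb$ with a constant $C$. In Subsections 2.1–2.5 we suppose $r>2$.

### 2.1. Part 1.a: Dictionaries and positive functions

Let $\mathcal G$ be a family of functions on a set $Z$. A *dictionary* is a finite set of bounded nonnegative functions on $Z$. Let $N(\mathcal G,\zeta)$ be the least cardinality of a dictionary whose nonnegative combinations approximate every member of $\mathcal G$ uniformly within $\zeta$. This number is subadditive under partitions of $Z$ and under sums of functions. Adding nonnegative constants costs one further element.

Given a sequence $(B_k)$, we call a smooth function **$\varepsilon$-tame** if
$$|D^kf|\le B_k\,\varepsilon^{1-k/r}\quad\text{for all integers }k>r.$$
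Such a function is also $\varepsilon'$-tame for $\varepsilon'\le\varepsilon$. Moreover, with the same $(B_k)$,
$$f\text{ is }\varepsilon\text{-tame},\ \ A\ge\delta^r\quad\Longrightarrow\quad f(y+\delta\,\cdot)/A\ \text{ is }(\varepsilon/A)\text{-tame}.\tag{2.1}$$

A family $\mathcal F$ is **good** on $Z$ if, for every $(B_k)$ and every $\eta>0$, we have on $Z$
$$N(\{f+\varepsilon\mid f\in\mathcal F\text{ is }\varepsilon\text{-tame}\},\zeta)\lesssim\varepsilon^{-E}\zeta^{-\eta}\qquad(0<\zeta\le\varepsilon\le1).$$
The second accuracy $\zeta$ will be needed to pass from dictionaries to linear programs. Let $Q:=[0,1)^d$ and $Q^*:=[-1,2]^d$.

**PROPOSITION 2.1.** *For each $B\ge1$, the family of nonnegative functions on $Q^*$ with $C^r$-norm at most $B$ is good on $Q$.*

The proof is by induction on $d$ and ends in Subsection 2.5. For $d=0$ there are only constants, and one element suffices.

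**LEMMA 2.2.** *Let $Z\subset\mathbb R^d$ be bounded. Suppose that each $G\in\mathcal G$ satisfies $0<c\le G\le C$ and lies within $\zeta\le c/2$ of a polynomial of degree at most $k$ on $Z$. Then $N(\mathcal G,\zeta)$ is bounded in terms of $d$, $k$ and $C/c$ only.*

*Proof.* The restrictions of these polynomials to $Z$ form a normed space of bounded dimension $D$. Choose an Auerbach basis, so that all basis vectors and coordinate functionals have norm $1$. An approximating polynomial $P$ satisfies $c/2\le P\le2C$. In coordinates, it is a convex combination of the vertices of its cell in the grid $\frac c{2D}\mathbb Z^D$. These vertices lie within $c/2$ of $P$, hence are nonnegative. Only boundedly many of them can occur. ∎

Apply this on cubes whose side is a small multiple of $\varepsilon^{1/r}\zeta^{\eta/d}$, with Taylor polynomials of high degree. For $\varepsilon$-tame functions on a fixed cube, with values in a fixed interval $[c,C]\subset(0,\infty)$, we get
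$$N(\mathcal G,\zeta)\lesssim\varepsilon^{-d/r}\zeta^{-\eta}.\tag{2.2}$$

### 2.2. Part 1.b: A colouring of points and hyperplanes

The next lemma decides which pieces of a function may share a dictionary.

**LEMMA 2.3.** *For each $\eta>0$ there are arbitrarily large integers $n$ with the following property. The triples $(w,v,b)$, where $w,v\in\{0,\dots,n-1\}^p$ and $b\in\mathbb R$, can be coloured with at most $n^{p+\eta}$ colours so that any two triples of one colour satisfy:*

*(i) if $w=w'$, then $v=v'$;*

*(ii) $|b'-b+(v'-v)\cdot x|\ge n^{-\eta}|w'-w|^2$ for all $x\in w'+[0,1]^p$.*

*Proof.* The case $p=0$ is trivial. Otherwise choose a large integer $k\ge4$, then a large integer $a$, and let $n:=a^{k^3}$.

Every integer is uniquely of the form $k\sigma-(k-1)t$ with $0\le t<k$. Let $v[\sigma,t]$ be the vector of base-$a$ digits of $v$ at this exponent, and call $\sigma$ its *rank*. Digits at exponents outside $[0,k^3)$ are zero. Thus only the ranks $0\le\sigma<k^2+k$ matter. Put
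$$c_{\sigma,t}:=w[\sigma,k-3-t]-v[\sigma,t]\qquad(0\le t\le k-3).$$

For a given $\sigma$, write $v=v^++v^-$ and $w=w^++w^-$, where the second parts contain the digits of rank at most $\sigma$. Group these digits into blocks:
$$v^-=\sum_{t\ge0}X_t\,a^{k\sigma-(k-1)t},\qquad w^-=\sum_{t\ge0}Y_t\,a^{k\sigma-(k-1)t}.$$
Here term $t$ collects the digits with exponents in $[k(\sigma-t),k(\sigma-t+1))$. Then $X_t\in[0,a)^p$, the vector $a^tX_t$ is integral, and $\lfloor X_t\rfloor=v[\sigma,t]$ for $t<k$. The same holds for $Y_t$ and $w$. Define
$$z:=2k\sigma-(k-1)(k-3),\qquad\psi_\sigma:=b+v\cdot w^++\frac{a^z}2\sum_{t=0}^{k-3}\|X_t+c_{\sigma,t}\|_2^2.$$

The colour of a triple records:

1. the digits of $v$ and $w$ with $t\ge k-2$ or $\sigma<k$;
2. all vectors $c_{\sigma,t}$;
3. all digits of $v$ modulo a constant $C_0=C_0(k,p)$;
4. the numbers $\lfloor a^{-z}\psi_\sigma\rfloor$ modulo $a^3$, for $k\le\sigma<k^2+k$.

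There are at most $C(k,p)\,a^{pk^3+O(pk^2)}\le n^{p+\eta}$ colours. By items 1 and 2, two triples of one colour agree in the digits of $v$ of a given rank exactly when they agree in those of $w$. This gives (i).

For (ii), let $w\ne w'$, and let $\sigma\ge k$ be the largest rank at which digits differ. Then $w'^+=w^+$, $v'^+=v^+$, and $|w'-w|,|v'-v|<a^{k\sigma+1}$. Put
$$\Delta:=b'-b+(v'-v)\cdot x,\qquad\xi:=(X'_t-X_t)_{0\le t\le k-3}.$$
It suffices to show $|\Delta|>a^z$, because $a^z\ge n^{-1/k}a^{2k\sigma+2}$.

Expand $(v'-v)\cdot w'^-$ into products of blocks $t$ and $t'$.

- For $t+t'\le k-4$, the product is a multiple of $a^{2k\sigma-k(k-4)}=a^{z+3}$.
- For $t+t'\ge k-2$, the products total at most $pk^4a^{z+3-k}\le a^z$ in absolute value.
- For $t+t'=k-3$, we have $|Y'_{t'}-X'_t-c_{\sigma,t}|\le1$.

Also $|(v'-v)\cdot(x-w')|\le pa^{k\sigma+1}\le a^z$, since $\sigma\ge k$. Finally,
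$$\psi'_\sigma-\psi_\sigma=b'-b+(v'-v)\cdot w^++a^z\Big(\sum_{t=0}^{k-3}\xi_t\cdot(X'_t+c_{\sigma,t})-\tfrac12\|\xi\|_2^2\Big).$$
Together these facts give
$$a^{-z}(\Delta-\psi'_\sigma+\psi_\sigma)\equiv\tfrac12\|\xi\|_2^2+O(1+\|\xi\|_2)\pmod{a^3},$$
with a constant depending only on $k$ and $p$.

Suppose $|\Delta|\le a^z$. By item 4, a number of the form $\frac12\|\xi\|_2^2+O(1+\|\xi\|_2)$ is then a multiple of $a^3$. This number is $O(a^2)$, so it is zero. Hence $\|\xi\|_2$ is bounded in terms of $k$ and $p$. For $C_0$ large enough, item 3 forces $v[\sigma,t]=v'[\sigma,t]$ for $t\le k-3$. By item 1, all digits of rank $\sigma$ then agree, a contradiction. ∎

### 2.3. Part 2.a: Functions vanishing along a graph

We write $y=(u,\theta)\in\mathbb R^p\times\mathbb R$ and put $\alpha:=\min(1,r-2)$ and $\rho:=\varepsilon^{1/r}$. Let $\mathcal H_s$ be the set of functions $h$ on $[0,1]^p$ with
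$$h(0)\in[0,1),\qquad Dh(0)\in[0,1)^p,\qquad|Dh(u)-Dh(u')|\le s|u-u'|^\alpha.$$
For small $s$ they satisfy $|h|\le p+2$.

**LEMMA 2.4.** *Let $L\ge1$, $H\ge p+3$, $\eta>0$ and $\Omega:=[0,1)^p\times[-H,H]$. There is $s>0$ with the following property. Given constants $C_k$, let $\mathcal F_0$ consist of the smooth functions $F$ on $\Omega$ with $|D^kF|\le C_k\rho^{-k}$ $(k\ge1)$ and*
$$(\theta-h(u))^2\le F(u,\theta)\le L(\theta-h(u))^2\quad\text{for some }h\in\mathcal H_s.\tag{2.3}$$
*Then $N(\mathcal F_0+\varepsilon,\zeta)\lesssim\varepsilon^{-E}\zeta^{-\eta}$ for $0<\zeta\le\varepsilon\le1$.*

*Proof.* It suffices to obtain a factor $\zeta^{-O(\eta)}$, where the constant depends only on $d$.

*Parameters.* Both $(p-2)/2$ and $p/(2+2\alpha)$ are at most $E$. For the second number we use $2(r-1)\ge r$. So we can choose $\gamma>0$ with
$$\gamma p<2,\qquad\gamma<\frac\alpha{1+\alpha}\le\frac12,\qquad\frac{(1-\gamma)p}2\le E+\eta.$$
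Take a large $n$ from Lemma 2.3 and set
$$\mu:=\lceil n^{(1-2\gamma)/\gamma}\rceil,\qquad m:=\mu n,\qquad s:=\frac1{mn},\qquad R:=\lceil n^{2\eta}\rceil.$$
Then $n\le m^\alpha$ and $m\le s^{-(1-\gamma)-\eta}$.

*Boxes.* For $i\in\{0,\dots,m-1\}^p$, integral $v\in[-n,2n)^p$ and $b\in\mathbb Z$, the box $B=B(i,v,b)$ is the image of $\Omega$ under
$$A_B(z,\tau):=\big((i+z)/m,\ s(v\cdot(i+z)+b+\tau)\big).$$
Only finitely many boxes meet $\Omega$.

Write $i=\mu w+i^0$ with $i^0\in\{0,\dots,\mu-1\}^p$. The colour of $B$ records $i^0$, $\lfloor v/n\rfloor$, the residues of $w$ and $b$ modulo $R$, and the colour of $(w,v\bmod n,b/\mu)$ from Lemma 2.3. The number of colours is $T\le m^{p+O(\eta)}$. Boxes of one colour are disjoint, by (i) and $R>2H$.

Let $F$ and $h$ satisfy (2.3). Define
$$v_i:=\lfloor nDh(i/m)\rfloor,\qquad b_i:=\lfloor h(i/m)/s-v_i\cdot i\rfloor,\qquad B_i:=B(i,v_i,b_i)\subset\Omega.$$
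The *child* $F_i:=s^{-2}F\circ A_{B_i}$ satisfies (2.3) with
$$h_i(z):=h((i+z)/m)/s-v_i\cdot(i+z)-b_i.$$
Indeed $h_i\in\mathcal H_s$, because $n\le m^\alpha$. Let $\mathcal F_j$ consist of the $j$-th generation of descendants of $\mathcal F_0$. Put $\varepsilon_j:=\varepsilon s^{-2j}$, and let $J$ be the last index with $\varepsilon_J\le1$.

*Copies.* Let $j<J$ and $F\in\mathcal F_j$. Define $K_i$ to be $s^2(F_i+\varepsilon_{j+1})\circ A_B^{-1}$ on every box $B$ with the colour of $B_i$, and zero elsewhere. Thus
$$K_i=F+\varepsilon_j\ \text{ on }B_i,\qquad0\le K_i\le(4LH^2+1)s^2.$$
We claim that $G:=F+\varepsilon_j-\sum_iK_i$ satisfies
$$G=0\ \text{ on }\bigcup_iB_i,\qquad s^2/2\le G\le4LH^2+1\ \text{ elsewhere in }\Omega.\tag{2.4}$$

Fix $(u,\theta)\in\Omega$ and put $\Delta:=(\theta-h(u))/s$. Suppose that the point lies in a box $B(i',v',b')\ne B_i$ with the colour of $B_i$. The index $i'$, and hence $w'$, is determined by $u$. Taylor's formula for $h$ at $i/m$ gives
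$$\Delta=\mu\Big(\frac{b'-b_i}\mu+(v'-v_i)\cdot nu\Big)+O(H+\mu|w'-w|),\qquad nu\in w'+[0,1]^p.$$

If $w=w'$, then $v'=v_i$ and $|b'-b_i|\ge R$. Hence $|\Delta|\ge R/2$.

If $w\ne w'$, then $|w'-w|\ge R$, and (ii) gives
$$|\Delta|\ge\tfrac12\mu n^{-\eta}|w'-w|^2\ge R/2.$$
In this case
$$|w'-w|\le2n^{\eta/2}\min\{n,(|\Delta|/\mu)^{1/2}\}\le2n^{\eta/2}n^{1-2\gamma}(|\Delta|/\mu)^\gamma\le2n^{\eta/2}|\Delta|^\gamma.$$
Since $w\equiv w'$ modulo $R$, at most $|\Delta|^{\gamma p}$ indices $i$ are of this second kind.

On $\bigcup B_i$ we have $|\Delta|\le2H<R/2$, so no such box occurs there. At a point where one occurs, the total contribution is at most
$$(1+|\Delta|^{\gamma p})(4LH^2+1)s^2\le s^2\Delta^2/2\le F/2,$$
because $\gamma p<2$ and $R$ is large. Outside $\bigcup B_i$ we have $|\Delta|\ge1$. This proves (2.4).

*The remainder.* Up to an additive constant, $F$ and each restriction of a $K_i$ to a box have the form $s^{-2j}F^0\circ A$ with $F^0\in\mathcal F_0$. The affine map $A$ has linear part
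$$(u,\theta)\mapsto(m^{-j}u,\ m^{-j}e\cdot u+s^j\theta),$$
where $|e|\le7$ by summing a geometric series.

Cut $\Omega$ into cells of side at most $m^j\rho\zeta^\eta$ in $u$ and at most $s^{-j}\rho\zeta^\eta$ in $\theta$. Refine them by a constant factor, and then by all the boxes. The number of pieces is
$$\lesssim\zeta^{-d\eta}(1+m^{-jp}\rho^{-d}).\tag{2.5}$$
The image of a cell under any of the maps $A$ has diameter $O(\rho\zeta^\eta)$, and $s^{-2j}\le\zeta^{-1}$. So on each piece, $G$ lies within $s^2\zeta^{d+1}/4$ of a polynomial whose degree depends only on $d$ and $\eta$.

By (2.4) and Lemma 2.2, all functions $G$ have a common dictionary of cardinality (2.5) and accuracy $\zeta^{d+1}$. The same holds at $j=J$ for $\mathcal F_J+\varepsilon_J$, since $\varepsilon_J>s^2$.

*Counting.* Copy each element of a dictionary for generation $j+1$ onto all boxes of one colour. Doing this for every colour gives a dictionary, $T$ times as large, for all the $K_i$.

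Errors grow by a factor of at most $m^p$ per generation, and $m^J\le\varepsilon^{-1/2}$. The final error is therefore at most $(J+1)m^{pJ}\zeta^{d+1}\le\zeta$. The cardinality is
$$\lesssim\sum_{j\le J}T^j\zeta^{-d\eta}(1+m^{-jp}\rho^{-d})\lesssim\zeta^{-O(\eta)}(m^{pJ}+\rho^{-d})\lesssim\varepsilon^{-E}\zeta^{-O(\eta)}.\qquad∎$$

### 2.4. Part 2.b: Nondegenerate functions

**LEMMA 2.5.** *Assume Proposition 2.1 in dimension $d-1$. Let $Z\subseteq Q$ be a half-open cube and $c,B>0$. The nonnegative functions on $Q^*$ with $\|f\|_{C^r}\le B$ and $f+\|D^2f\|\ge c$ on $Z$ form a good family on $Z$.*

*Proof.* Cut $Z$ into cubes of a small fixed side $\delta$. On a cube where $f\ge\delta^2$, we use (2.2).

Otherwise the cube contains a point $y_0$ with $f(y_0)<\delta^2$. Nonnegativity at distance $\delta$ gives $|Df(y_0)|=O(\delta)$. Symmetric second differences at distance $\sqrt\delta$ show that the eigenvalues of $D^2f(y_0)$ are at least $-O(\delta^{\alpha/2})$. Hence some diagonal entry is at least $2c'>0$, where $c'$ does not depend on $\delta$. Call the corresponding coordinate $\theta$.

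We have $\partial_\theta^2f\ge c'$ on a neighbourhood of $y_0$ whose radius does not depend on $\delta$. There the equation $\partial_\theta f=0$ defines a function $h(u)$, bounded in $C^{r-1}$, with $|\theta-h(u)|=O(\delta)$ on our cube. Write
$$f=F+f^\flat,\qquad f^\flat(u):=f(u,h(u))\ge0.$$
Then $F$ is comparable to $(\theta-h)^2$. Also $f^\flat$ is bounded in $C^r$, because $Df^\flat=D_uf(u,h(u))$.

If $f$ is $\varepsilon$-tame, then $|D^k(Df)|\lesssim\rho^{-(k-r+1)_+}$ for all $k$. By the chain rule and induction on $k$, the same bounds hold for $D^kh$ and $D^k(Df^\flat)$. Here we use
$$(j-r+1)_++\sum_{i=1}^j(k_i-r+1)_+\le(k-r+1)_+\qquad\Big(k_i\ge1,\ \sum_ik_i=k\Big).$$
Thus $f^\flat$ is $\varepsilon$-tame with other constants, and $|D^kF|\lesssim\rho^{-k}$. The induction hypothesis handles $f^\flat+\varepsilon/2$.

For $F+\varepsilon/2$, let $u_0$ be the lower corner of the cube in $u$, and use the coordinates
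$$u=u_0+\delta z,\qquad\theta=\delta\big(\lfloor Dh(u_0)\rfloor\cdot z+\lfloor h(u_0)/\delta\rfloor+\tau\big).$$
Only finitely many such coordinate systems occur. In them, the cube lies in $\Omega$, and $2F/(c'\delta^2)$ satisfies the inequalities in (2.3), with $H$ and $L$ independent of $\delta$. The gradient of the transformed $h$ has Hölder constant $O(\delta^\alpha)$. Choose $s$ by Lemma 2.4, and then choose $\delta$ so small that this constant is at most $s$. Lemma 2.4 now applies. ∎

### 2.5. Part 3: Degenerate zeros and completion of the construction

For a cube $Z=y_Z+\delta Q\subseteq Q$, put
$$f_Z:=f(y_Z+\delta\,\cdot),\qquad A_Z:=\sup_{Q^*}f_Z.$$

**LEMMA 2.6.** *Assume Proposition 2.1 in dimension $d-1$. For sufficiently small $\kappa=\kappa(d,r)\le1$, the family*
$$\mathcal D:=\{f\ge0\text{ on }Q^*\mid\sup f=1,\ [f]_r\le\kappa\}$$
*is good on $Q$.*

*Proof.* For $f\in\mathcal D$ and $y\in Q$, let $P_0,\dots,P_\ell$ be the homogeneous Taylor terms of $f$ at $y$. Denote their norms by $c_k$, and put $M_y(t):=\max_kc_kt^k$.

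For small $\kappa$ we have $\max c_k\asymp1$. Hence $\mathcal D$ is bounded in $C^r$, and $M_y(t)\gtrsim t^\ell$ for $t\le1$. At distance $O(t)$, the Taylor remainder is $O(\kappa M_y(t))$.

Cut $Q$ into dyadic cubes of a small side $\delta$. For $y\in Z$ we obtain
$$A_Z\asymp M_y(\delta)\gtrsim\delta^\ell.\tag{2.6}$$
Thus $A_Z\ge\delta^r$, and $f_Z/A_Z\in\mathcal D$.

*Degenerate cubes.* Call $Z$ degenerate if it contains a point $y$ with $f(y)+\|D^2f(y)\|\le\delta^{2\ell}$, and fix such a point. Nonnegativity gives $c_1\lesssim\delta^\ell$. So $c_k\delta^k\lesssim\delta^{\ell+1}$ for $k\le2$.

The cubic term, if present, is odd. Nonnegativity therefore gives $M_y(\delta)\lesssim\delta^{\min(4,r)}$. By (2.6), degenerate cubes occur only if $r>4$, and they satisfy
$$A_Z\le C_0\delta^4,\qquad M_y(|j|\delta)\ge|j|^3M_y(\delta)\quad(j\in\mathbb Z\setminus\{0\}).\tag{2.7}$$

*Directions of growth.* There are a finite set $W\subset\mathbb Z^d\setminus\{0\}$ and $c>0$ such that, for all $P_0,\dots,P_\ell$, some $\omega\in W$ satisfies $|P_k(\omega)|\ge c\,c_k$ for every $k$. Indeed, the product of the nonzero $P_k$ cannot vanish on a sufficiently large grid, and compactness gives $c$. Choose such an $\omega$ for each degenerate cube.

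Fix a large constant $\Lambda$. Outside a bounded number of dyadic intervals of $t$, one term $c_kt^k$ exceeds all others by the factor $\Lambda$. For such $t=|j|\delta$ with $|j|$ large, that term controls $f$ on $Z+j\delta\omega$.

Consequently, for every large constant $R$ there is a set $S_Z$ of at most $D=D(d,r,R)$ nonnegative integers with the following property. If $j\ne0$, $Z+j\delta\omega\subset Q$ and $\lfloor\log_2|j|\rfloor\notin S_Z$, then
$$|j|\ge R\quad\text{and}\quad f\gtrsim|j|^3A_Z\ \text{ on }Z+j\delta\omega.\tag{2.8}$$
The constant in (2.8) is independent of $R$ and $\delta$. By (2.6), such a translate is not degenerate.

*Classes.* Number the cubes along each lattice line of direction $\omega$ by consecutive integers $i$. A *class* is specified by:

- a direction $\omega\in W$ and a line of that direction;
- a set $S\subseteq\{0,\dots,\log_2(1/\delta)\}$ of at most $D$ elements;
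- the residues $\lfloor i/2^k\rfloor\bmod4$, for $k\in S$.

Each cube lies in at most $\Gamma=O(\log^D(1/\delta))$ classes, and there are $O(\Gamma\delta^{-p})$ classes. Two members of a class never have an index difference in $[2^k,2^{k+1})$ with $k\in S$.

For each degenerate $Z$, take its class with the chosen $\omega$ and with $S=S_Z$. Copy $(f+\varepsilon)|_Z$ by translation to all members of that class. The other members satisfy (2.8). In particular, no two degenerate cubes use the same class.

Subtract all these functions from $f+\varepsilon$. The remainder is zero on the degenerate cubes. On any other cube that receives a copy, it is at least
$$f\cdot\Big(1-C\sum_{j\ge R}j^{-3}\Big)-\Gamma\varepsilon\ \ge\ f/4\ \gtrsim\ \delta^\ell,$$
provided that $R$ is large and $\varepsilon\le\varepsilon_0(\delta)\le C_0\delta^4$. There (2.2) applies. On all remaining cubes Lemma 2.5 applies.

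*Counting.* Let $\mathcal N(\varepsilon,\zeta)$ be the cardinality to be estimated. By (2.1) and (2.7), for $\varepsilon\le\varepsilon_0$,
$$\mathcal N(\varepsilon,\zeta)\le C\Gamma\delta^{-p}\,\mathcal N\Big(\frac\varepsilon{C_0\delta^4},\frac\zeta{2\Gamma C_0\delta^4}\Big)+C_\delta\,\varepsilon^{-E}\zeta^{-\eta}.$$
Since $4E\ge p$, we can choose $\delta$ so small that
$$C\Gamma\delta^{-p}(C_0\delta^4)^E(2\Gamma C_0\delta^4)^\eta\le\tfrac12.$$
The range $\varepsilon>\varepsilon_0$ is covered by (2.2). Iteration proves the lemma. ∎

*Proof of Proposition 2.1.* Define $f_Z$ and $A_Z$ with $f+\varepsilon/2$ in place of $f$. The maximal dyadic cubes $Z\subseteq Q$ with $A_Z\ge B\delta^r/\kappa$, where $\delta$ is the side of $Z$, form a finite partition of $Q$. For these cubes $f_Z/A_Z\in\mathcal D$, and maximality gives $A_Z\le C\delta^r$.

By (2.1), Lemma 2.6 applies with the accuracies $\varepsilon/(2C\delta^r)$ and $\zeta/(2C\delta^r)$. Take the resulting dictionaries on all dyadic cubes that can occur. Since $rE\ge d$, their total cardinality is
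$$\lesssim\sum_{\delta\text{ dyadic}}\delta^{-d}(\varepsilon/\delta^r)^{-E}(\zeta/\delta^r)^{-\eta}\lesssim\varepsilon^{-E}\zeta^{-\eta}.\qquad∎$$

### 2.6. On an obstruction to smaller dictionaries

We now prepare the lower bounds. Let $p\ge1$ and $Y_0:=[0,2]^p\times[-1,4p+2]$. We write $H^\nu$ for the $L^2$-Sobolev space, and $P:=1-\sigma\partial^2$ for a number $\sigma>0$.

**LEMMA 2.7.** *Fix $\sigma>0$ and an integer $\nu\ge2$. For every nonnegative $g\in H^\nu(\mathbb R)$ there are functions $n\ge0$ and $z$, depending measurably on $g$, with*
$$P(g-n)\ge\partial^\nu z,\qquad\|n\|_{H^\nu}\lesssim\|\partial^\nu g\|_2,\qquad\|z\|_{H^\nu}\lesssim\|g\|_{H^\nu}.$$

*Proof.* Take a smooth nonnegative partition of unity $\chi_k=\chi(\cdot/L-k)$, supported in the intervals $I_k=L[k-1,k+1]$. Call $k$ *rough* if
$$\|g\|_{L^2(I_k)}\le A\|\partial^\nu g\|_{L^2(I_k)}.$$
Let $n$ be the sum of the $\chi_kg$ over the rough $k$. Its bound follows by interpolation on each $I_k$.

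If $k$ is not rough, rescale $I_k$ to $[-1,1]$ and normalize $\|g\|_2=1$ there. Then $\|\partial^\nu g\|_2\le L^\nu/A$. If this number is small enough, compactness gives
$$\int\chi gq^2\ge c\|q\|_\infty^2$$
for all polynomials $q$ of degree less than $\nu$, with $c$ independent of $L$. Indeed, any limit of such functions $g$ is a nonzero nonnegative polynomial.

Hence there is a polynomial $q_0$ of degree less than $\nu$ such that, for all these $q$,
$$\int\chi gq_0q=\sigma L^{-2}\int\chi gq'',\qquad\|q_0\|_\infty\lesssim\sigma L^{-2}.$$
Choose $L$ so that $\|q_0\|_\infty\le1$, and then choose $A$. We have
$$(1-\sigma L^{-2}\partial^2)(\chi g)=\chi g(1-q_0)+e,\qquad e:=\chi gq_0-\sigma L^{-2}(\chi g)''.$$
The first term is nonnegative. The moments of $e$ of order less than $\nu$ vanish. So $e=\partial^\nu z_k$, where $z_k$ is supported in the interval and $\|z_k\|_{H^\nu}\lesssim\|g\|_{H^\nu}$ there. Scale back and sum over these $k$. ∎

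**PROPOSITION 2.8.** *Let $G=\sum_{i=1}^Na_i(u,\theta)b_i(v,\beta)$ with nonnegative factors. Suppose that*
$$|G-(\theta-\beta-u\cdot v)^2|\le\varepsilon\quad\text{for }(u,\theta)\in Y_0,\ (v,\beta)\in[0,2]^p\times[0,1].$$
*Then, for every $\eta>0$ and all small $\varepsilon$, we have $N\gtrsim\varepsilon^{-\max\{p/4,\,(p-2)/2\}+\eta}$.*

*Proof.* Rounding the arguments to an $\varepsilon$-grid changes the error by a constant factor. So we may assume that the factors are step functions.

Fix a large integer $J$ and write $\varepsilon^{-1/2}=M=K^J$. Multiply $\theta$ and $\beta$ by $M$, and $G$ by $M^2$. Substitute
$$u=\sum_{j=1}^JK^{j-J}u_j,\qquad v=\sum_{l=1}^JK^{1-l}v_l,\qquad u_j,v_l\in[0,1]^p.$$
All integrals below refer to these new variables, and the factors are extended by zero in $\theta$ and $\beta$. We have
$$Mu\cdot v=\Phi+O(J^2),\qquad\Phi:=\sum_{l\le j}K^{1+j-l}u_j\cdot v_l.$$

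*A one-sided smoothing estimate.* The operator $Sg(v,\beta):=\int g(u,\beta+\Phi)\,du_1\cdots du_J$ factors as $S_J\cdots S_1$. Here $S_j$ replaces the variable $u_j$ by $v_j$:
$$S_jg:=\int g\Big(v_1,\dots,v_{j-1},u_j,\dots,u_J,\ \beta+\sum_{l\le j}K^{1+j-l}u_j\cdot v_l\Big)du_j.$$
Each $S_j$ preserves nonnegativity and commutes with translations in the last variable. By Plancherel's theorem in $u_j$, its $L^2$-norm at frequency $\xi$ in the last variable is at most
$$\min\{1,(2\pi/(K|\xi|))^{p/2}\}.\tag{2.9}$$

Take $\nu\ge2+pJ/2$. Derivatives and Sobolev norms refer to the last variable, with $L^2$-norms in the others. Given $n_0\ge0$, apply Lemma 2.7 successively to $S_jn_{j-1}$, obtaining $n_j$ and $z_j$. Then
$$PSn_0\ge Pn_J+\sum_{j=1}^JS_J\cdots S_{j+1}\partial^\nu z_j.$$
By (2.9),
$$\|n_j\|_{H^\nu}\lesssim K^{-p/2}\|n_{j-1}\|_{H^\nu},\qquad\|z_j\|_{H^\nu}\lesssim\|n_{j-1}\|_{H^\nu}.$$
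Again by (2.9), the $j$-th summand has norm $\lesssim K^{-p(J-j)/2}\|z_j\|_{H^\nu}$. So the negative part satisfies
$$\|(PSn_0)_-\|_2\lesssim\lambda\|n_0\|_{H^\nu},\qquad\lambda:=M^{-p(1-1/J)/2}.\tag{2.10}$$

*A separating functional.* Fix an even, smooth, compactly supported probability density $\varphi$ with $\|\varphi''\|_1\le1$. Define
$$\Lambda(G):=\int(P\varphi)(t)\,G(u,\beta+\Phi+t;\,v,\beta),$$
integrating over $t$, over $\beta\in[0,M]$ and over all $u_j,v_l$.

Here $G$ is within $1$ of $(t-e)^2$, where $e=O(J^2)$ does not depend on $t$. So the integral over $t$ is at most $C_J-2\sigma+(1+\sigma)$. Fix $\sigma$ so large that $\Lambda(G)\le-M$. On the other hand, (2.10) with $n_0=\varphi*a$ gives
$$-\Lambda(ab)\lesssim\lambda\|a\|_2\|b\|_2\qquad(a,b\ge0).$$

Split a factor $a=a_i$ into the parts $a^{(k)}$ on which $2^k\le a<2^{k+1}$, and split $b=b_i$ likewise. We have $ab\le G\lesssim1$ on the support of $\Lambda$. Hence only pairs with $k+l\le C$ contribute. For each integer $j$, the Cauchy–Schwarz inequality gives
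$$\sum_{k+l=j}\|a^{(k)}\|_2\|b^{(l)}\|_2\lesssim\min\big\{2^jM,\ 2^{j/2}(\|a\|_1\|b\|_1)^{1/2}\big\}.$$
Moreover, $\sum_i\|a_i\|_1\|b_i\|_1=\int G\lesssim M^4$. Summing over $j\le C$ and over $i$, we find
$$M\lesssim\lambda NM\qquad\text{and}\qquad M\lesssim\lambda N^{1/2}M^2.$$
Thus $N\gtrsim\max\{\lambda^{-1},\lambda^{-2}M^{-2}\}$. Since $J$ is arbitrary, the claim follows. ∎

## 3. On the size of the approximating programs

### 3.1. The size theorem and its proof

**THEOREM 3.1 (Theorem on the Size Exponent).** *Fix an integer $d\ge1$ and real numbers $r>0$, $\eta>0$. Let $E=E(d,r)$. For all sufficiently small $\varepsilon>0$ the following holds.*

**(a)** *There are $m=O(\varepsilon^{-d/r})$ points $z_1,\dots,z_m\in[0,1]^d$ and a polyhedron $\mathcal K_\varepsilon\subseteq\mathbb R^m$ of size $O(\varepsilon^{-E-\eta})$ such that, for every $f$ with $\|f\|_{C^r([0,1]^d)}\le1$,*
$$f\ge0\quad\Longrightarrow\quad(f(z_1),\dots,f(z_m))\in\mathcal K_\varepsilon\quad\Longrightarrow\quad f\ge-\varepsilon.$$

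**(b)** *Let $\mathcal P$ satisfy Assumption $A_{d,r}$ with norm bound $B$. Take the points belonging to $\mathcal K_{\varepsilon/B}$, and let $M^{\mathcal F}$ be the set of $x\in X$ such that*
$$\big(B^{-1}g(x,y_j(x,z_i))\big)_i\in\mathcal K_{\varepsilon/B}\quad\text{whenever }x\in X_j.$$
*Then $M\subseteq M^{\mathcal F}\subseteq M_\varepsilon$. If $\mathcal P$ is linear, $M^{\mathcal F}$ is a polytope of size $O(\varepsilon^{-E-\eta})$.*

**(c)** *There is a linear problem, depending only on $d$, $r$ and $\eta$, with index set $[0,1]^d$, with $C^r$ data and with a Slater point, such that every mosaic between $M$ and $M_\varepsilon$ has total size $\gtrsim\varepsilon^{-E+\eta}$. If $E>d/r$, the data can be chosen quadratic in $y$.*

**Proof.**

*(a)* For $r\le2$, take a grid whose mesh is a small multiple of $\varepsilon^{1/r}$, and let $\mathcal K_\varepsilon$ be the nonnegative orthant. Multilinear interpolation proves the claim.

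Now let $r>2$. Compose $f$ with $\sin^2(\pi\,\cdot/2)$ in each coordinate. This gives a function on $\mathbb R^d$, again called $f$, with bounded $C^r$-norm. It has the same range as before, both on $\mathbb R^d$ and on $[0,1]^d$.

Put $\rho=\varepsilon^{1/r}$ and define on $Q^*$
$$If:=\sum_j\chi_jL_jf.$$
Here $(\chi_j)$ is a smooth partition of unity on the grid $\rho\mathbb Z^d$, and $L_j$ is tensor Lagrange interpolation at the nodes $\rho(j+\{0,\dots,\ell\}^d)$. Thus $If$ depends linearly on $m=O(\rho^{-d})$ values of the original function.

The operator $I$ reproduces polynomials of degree at most $\ell$. Within distance $\rho$ of any point, the difference between $If$ and the Taylor polynomial of $f$ at that point therefore has $k$-th derivatives $O(\rho^{r-k})$, for every $k$. It follows that $|If-f|\le C_1\varepsilon$, that $If$ is bounded in $C^r$, and that $If$ is $\varepsilon$-tame.

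If $f\ge0$, then $If+C_1\varepsilon\ge0$. Apply Proposition 2.1 with $\zeta=\varepsilon^{E+2}$, assuming $\eta\le1$ without loss of generality. It gives one dictionary $(a_i)$ of cardinality $O(\varepsilon^{-E-\eta})$ which approximates all these functions $If+(C_1+1)\varepsilon$ within $\zeta$ on $Q$.

Let $W$ be the space of functions on $Q$ spanned by the dictionary, the constants and the range of $I$. Its dimension is $N'=O(\varepsilon^{-E-\eta})$. Choose points $t_1,\dots,t_{N'}\in Q$ at which the absolute interpolation determinant of a basis is at least half its supremum. By Cramer's rule,
$$\|w\|_\infty\le2N'\max_k|w(t_k)|\qquad(w\in W).$$

Define $\mathcal K_\varepsilon$ by the existence of numbers $\lambda_i\ge0$ with
$$\Big|If(t_k)+(C_1+1)\varepsilon-\sum_i\lambda_ia_i(t_k)\Big|\le\zeta\qquad(k=1,\dots,N').$$
These are $O(\varepsilon^{-E-\eta})$ linear inequalities in the samples and in $\lambda$. They are solvable if $f\ge0$. If they are solvable, then
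$$f\ge-(2C_1+1)\varepsilon-2N'\zeta\ge-C\varepsilon$$
on $Q$, and by continuity on its closure. Replacing $\varepsilon$ by $\varepsilon/C$ proves (a).

*(b)* Apply (a) to the functions $g(x,y_j(x,\cdot))/B$. For a linear problem, their samples are affine in $x$.

*(c)* First let $d\ge2$. Let $q(x,\cdot)$ be the polynomial of degree at most two on $Y_0$ with coefficient vector $x$. Let $X_0$ be a centred cube containing the coefficient vectors of $1$ and of all squares in Proposition 2.8. The *quadratic problem* has the constraint $q(x,y)\ge0$ $(y\in Y_0)$ on $X_0$. It has a Slater point, and $Y_0$ is an affine image of $[0,1]^d$.

Take a mosaic between its sets $M$ and $M_\varepsilon$. On each nonempty piece we have $q(\cdot,y)+\varepsilon\ge0$. By Farkas' lemma, this function is a nonnegative combination of $1$ and the slacks of the $N_\alpha$ defining inequalities, with coefficients depending on $y$.

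Assign each $x\in M$ to one piece and choose a lift of $x$ there. This writes $q(x,y)+\varepsilon$ on $M\times Y_0$ as a sum of $\sum_\alpha(N_\alpha+1)$ products of nonnegative factors. By Proposition 2.8, the total size is
$$\gtrsim\varepsilon^{-\max\{(d-1)/4,\,(d-3)/2\}+\eta}.\tag{3.1}$$

It remains to obtain the exponent $d/r$, for any $d\ge1$, with finitely many variables. Take the quadratic problem with a large index dimension $D$. For $j\ge1$, let $Z_j$ be a grid in its index box with mesh at most $2^{-j}$ and $O(2^{jD})$ points.

Inside $[2^{-j},2^{1-j}]^d$, choose disjoint cubes, one for each $z\in Z_j$, of side $\rho_j\asymp2^{-j(1+D/d)}$. On each, place a scaled copy $\psi_{j,z}\ge0$ of a fixed smooth bump with maximum $1$. For $(x,x_0)\in X_0\times[-1,1]$ define
$$g(x,x_0,y):=x_0+\sum_{j\ge1}\sum_{z\in Z_j}2^{-j}\rho_j^r\,\psi_{j,z}(y)\,q(x,z).$$
This function is affine in $(x,x_0)$ and of class $C^r$ in $y$. The point $(0,1)$ is a Slater point.

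Intersect a mosaic for this problem with the hyperplane $x_0=0$. Its total size does not increase, and it contains the feasible set of the quadratic problem.

Let $j$ be the largest index with $\varepsilon\le8^{-j}\rho_j^r$. Every point of the intersection satisfies $q(x,z)\ge-4^{-j}$ on $Z_j$. By multilinear interpolation, it satisfies $q(x,\cdot)\ge-C4^{-j}$ on the whole index box. Hence (3.1), in dimension $D$, bounds the total size from below by a constant multiple of
$$2^{j(D-4)}\asymp\varepsilon^{-(D-4)/(3+r+rD/d)}.$$
This exponent tends to $d/r$ as $D\to\infty$. ∎

### 3.2. Conclusion

For linear semi-infinite problems with $C^r$ data on a $d$-dimensional index set, the worst-case size exponent of polyhedral approximations is $E(d,r)$. A single linear program attains it, and mosaics cannot improve it. The exponent equals $d/r$ up to a critical order $r^*(d)$ and is constant from there on:

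| $d$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| critical order $r^*(d)$ | $\infty$ | $8$ | $6$ | $16/3$ | $2d/(d-3)$ |
| limiting exponent | $0$ | $1/4$ | $1/2$ | $3/4$ | $(d-3)/2$ |
| plain discretization, $r\ge2$ | $1/2$ | $1$ | $3/2$ | $2$ | $d/2$ |

For nonlinear $\mathcal{GSI}$ problems under Assumption $A_{d,r}$, the same polyhedron replaces the semi-infinite constraint without any Reduction Ansatz. The resulting finite problem remains nonlinear through the sampled values.

Our results count inequalities with real coefficients, up to factors $\varepsilon^{\pm\eta}$. The constants are large, and we make no claim about running time or numerical conditioning. The worst case is taken over all finite numbers of variables, and the exponent for a prescribed number of variables is not determined here.
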